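# Counting the cells of the spherical random perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a variational formula for the typical number of words that a spherical perceptron realizes on Gaussian patterns, when each letter confines a response to a given finite union of closed intervals. The formula gives the exponential growth rate in probability, for fixed positive letter frequencies and every density below a critical one. Above that density no word is realized. We characterize when a critical constant trial is optimal. We also show that near capacity the number of extreme rays of Gardner's convex cone is exponentially smaller than its replica-symmetric value.

## 1 Introduction and statement

A spherical perceptron sends a unit vector to its list of responses to random patterns. The pressure formula of [1] measures the volume of weights with good responses. Volume does not see small cells, and it does not see faces at all. We ask whether that formula nevertheless determines *how many* different lists occur, once responses are sorted into finitely many classes. It does, after one removes the restriction $m\le1$ on its order parameter and sums over classes at the level where $m$ crosses one.

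Let $G$ be an $M\times N$ standard Gaussian matrix, with $M/N\to\alpha\in(0,\infty)$. Fix a finite alphabet $\mathcal I$ and nonempty closed *cells* $A_i\subset\mathbb R$, $i\in\mathcal I$, which may overlap. Put $d_i=\operatorname{dist}(\cdot,A_i)$, and let $A_\omega=\prod_aA_{\omega_a}$ for a word $\omega$. Call $\omega\in\mathcal I^M$ *$\delta$-realized* if
$$\min_{|x|=1}\operatorname{dist}(Gx,A_\omega)^2\le\delta N,$$
and *realized* if this holds with $\delta=0$.

Let $p$ be a probability vector with positive entries and entropy $H$. Fix letter counts $M_i$ with $M_i/M\to p_i$. Write $\mathcal N_N(\delta)$ for the number of $\delta$-realized words with these counts.

A *trial* consists of a number $\chi>0$ and a step function $m=\zeta_j$ on $[t_{j-1},t_j)$, where
$$0=t_0<\dots<t_k=1,\qquad 0<\zeta_1\le\dots\le\zeta_k<\infty.$$
With $\xi$ standard Gaussian, set
$$T_jg(z)=\zeta_j^{-1}\log\mathbb E\,e^{\zeta_jg(z+\sqrt{t_j-t_{j-1}}\,\xi)},\qquad D_m(t)=\int_t^1m,\qquad J(m,\chi)=\frac12\int_0^1\frac{dt}{\chi+D_m(t)}.$$
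Let $\ell$ be the number of indices with $\zeta_j\le1$, and define
$$W(m,\chi)=\inf_{w\in(0,\infty)^{\mathcal I}}\Big\{T_1\cdots T_\ell\Big[\log\sum_iw_i\,e^{T_{\ell+1}\cdots T_k(-d_i^2/2\chi)}\Big](0)-\sum_ip_i\log w_i\Big\},\tag{1}$$
$$\Sigma(\alpha)=\inf_{m,\chi}\{\alpha W(m,\chi)+J(m,\chi)\}.$$

**Theorem 1.** *There is $\alpha_*\in[0,\infty]$ such that $0\le\Sigma(\alpha)\le\alpha H$ for $\alpha\le\alpha_*$, and $\Sigma(\alpha)=-\infty$ for $\alpha>\alpha_*$.*

1. *Suppose each cell is a finite union of closed intervals, with points and half-lines allowed. If $\alpha<\alpha_*$, then $N^{-1}\log\mathcal N_N(0)\to\Sigma(\alpha)$ in probability.*
2. *For arbitrary closed cells, $\alpha\le\alpha_*$ and $\epsilon>0$, every sufficiently small $\delta>0$ satisfies $\mathbb P(|N^{-1}\log\mathcal N_N(\delta)-\Sigma(\alpha)|>\epsilon)\to0$.*
3. *For arbitrary closed cells and $\alpha>\alpha_*$, some $\delta>0$ satisfies $\mathbb P(\mathcal N_N(\delta)=0)\to1$.*

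The cells $[\kappa,\infty)$ and $(-\infty,-\kappa]$ count dichotomies with margin $\kappa$, of either sign. The cells $[\kappa,\infty)$ and $\mathbb R$ count storable subsets of the patterns. The cells $\{0\}$ and $[0,\infty)$ count faces.

The constant trial $m\equiv1$, with the optimal $w_i=p_i/z_i$, has value
$$\Sigma_{\rm c}(\chi)=\alpha H+\alpha\sum_ip_i\log z_i+\tfrac12\log(1+1/\chi),\qquad z_i=\mathbb E\,e^{-d_i(\xi)^2/2\chi}.$$
To test it, draw $I\sim p$, and then $X$ with density $e^{-d_I^2/2\chi}/z_I$ relative to $N(0,1)$. With an independent $\xi$, put $X_t=tX+\sqrt{t(1-t)}\,\xi$. Let $K(t)$ be the relative entropy of $X_t$ with respect to $N(0,t)$, and $h(t)$ the conditional entropy of $I$ given $X_t$.

**Theorem 2.** *Let the cells be closed, and let $\chi\in(0,\infty)$ be a critical point of $\Sigma_{\rm c}$. Then $\Sigma(\alpha)=\Sigma_{\rm c}(\chi)$ if and only if, for all $0<t\le1$,*
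$$\alpha K(t)+\big(\Sigma_{\rm c}(\chi)-\alpha h(t)\big)_+\le S_\chi(t):=\frac12\log\frac{1+\chi}{1+\chi-t}-\frac{t}{2(1+\chi)}.\tag{2}$$
*For dichotomies with margin $\kappa>0$ and $p=(\frac12,\frac12)$, one has $\Sigma=\min_\chi\Sigma_{\rm c}$ on an open interval of densities starting at Gardner's capacity $1/\mathbb E(\kappa-\xi)_+^2$.*

Nonconstant trials are needed even in the most classical convex case. Let $f_j$ be the number of faces of codimension $j$ of Gardner's cone $\{x:Gx\ge0\}$. Write $\varphi,\Phi$ for the Gaussian density and distribution function. For extreme rays, the replica-symmetric trials $m=\mathbf 1_{[q,1)}$ lead to
$$\Sigma_{\rm RS}=\inf_{r\ge0,\,c>0}\mathcal R(r,c),\qquad \mathcal R(r,c)=\alpha\,\mathbb E\log\big(\Phi(r\xi)+c\varphi(r\xi)\big)-\log\frac c{\sqrt{2\pi}}+\frac{r^2}2 .$$

**Theorem 3.** *Let $1<\alpha<2$. For $0<\rho<1$, the quantity $N^{-1}\log f_{\lfloor\rho N\rfloor}$ converges in probability to $\Sigma(\alpha)$ for the cells $\{0\},[0,\infty)$ with frequencies $\rho/\alpha,1-\rho/\alpha$. These values have a limit $\Sigma_{\rm ray}$ as $\rho\uparrow1$, and $N^{-1}\log f_{N-1}\to\Sigma_{\rm ray}$ in probability. For all $\alpha$ sufficiently close to $2$,*
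$$\Sigma_{\rm ray}<\Sigma_{\rm RS}<\lim_NN^{-1}\log\mathbb Ef_{N-1}.$$

The volume of the same cone obeys Gardner's replica-symmetric formula [4, 5].

**Earlier counting formulas.** Cover's count of zero-margin dichotomies is deterministic [2]. It is closely tied to Wendel's theorem [3], which gives the expected face numbers of random cones [6, 7]. Kabluchko studies distributional questions for these cones [8]. Monasson and O'Kane [9] and Engel and Weigt [10] introduced replica calculations of typical cell counts. Rotondo, Pastore and Gherardi considered margins and structured data [11]. The recent variational theorems [1, 12, 13] concern pressures. We know of no published quenched counting formula that allows general cells or replica symmetry breaking.

**Methods and their origins.** Counting a set by testing whether it survives random thinning goes back to Stockmeyer [14]. Our thinning uses the entropy-sampling argument of Nisan and Zuckerman [15], soft covering [16], and the packing argument for constant-composition codes [17]. Placing the sum over letters at an optimized level resembles the nonhierarchical random energy model of Bolthausen and Kistler [18].

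The expression $\Sigma_{\rm c}$ has the shape of Stojnic's lifted bounds [19]. Theorem 2 uses the Föllmer drift [20] and the weight $1/(\chi+D_m)$, which also occurs in the control problem of Montanari and Zhou [21]. Theorem 3 rests on a de Almeida–Thouless instability [22].

**The difficulty and the strategy.** The indicator that a word is realized does not factor over patterns, so the count is not a partition function of the kind treated in [1]. We instead cut the patterns into blocks of fixed length $L$ and admit only a fraction $e^{-\lambda L}$ of the words on each block. Whether an admitted word is realized is then a perceptron problem, with one nonconvex potential per block. For large $L$ it is approximately solvable when the number of realized words exceeds $e^{\lambda M}$, and not when that number is exponentially smaller. The freedom to use an arbitrary potential in [1] is essential here.

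**Outline.** Section 2 collects the preliminaries. Sections 3 and 4 bound $\mathcal N_N(\delta)$ from above and below. Section 5 removes $\delta$. Sections 6 and 7 prove Theorems 2 and 3.

## 2 Blocks and entropy preliminaries

Constants $C$ may depend on $\alpha$, $p$ and the cells. The event $\|G\|\le C\sqrt N$ has probability tending to one.

### 2.1 The pressure of a block potential

For $F:\mathbb R^L\to\mathbb R$, let $V_F(m)=T_1\cdots T_kF(0)$, with $\xi$ standard in $\mathbb R^L$. For $m\le1$, put
$$S(m)=\frac12\int_0^1\Big(\frac1{D_m(t)}-\frac1{1-t}\Big)dt.$$
Let $\sigma$ be the uniform probability on the unit sphere. Theorem 1 of [1], with the step approximation in its Section 3, says that for bounded Lipschitz $f:\mathbb R\to\mathbb R$,
$$\frac1N\mathbb E\log\int e^{\sum_af((Gx)_a)}d\sigma(x)\longrightarrow\inf_{m\le1}\{\alpha V_f(m)+S(m)\}.$$
We need a version for blocks. It is not stated in [1], but the proof there gives it with the changes listed below.

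**Proposition 4.** *Fix $L$, $\beta>0$ and a nonempty closed $A\subset\mathbb R^L$. Put $F=-\frac\beta2\operatorname{dist}(\cdot,A)^2$. If $M=nL$, then*
$$\frac1N\mathbb E\log\int e^{-\frac\beta2\operatorname{dist}(Gx,A^n)^2}d\sigma(x)\longrightarrow\inf_{m\le1}\Big\{\frac\alpha LV_F(m)+S(m)\Big\}.\tag{3}$$
*For $m\le1$, a Brownian motion $B$ in any filtration, and a square-integrable progressive control $v$,*
$$V_F(m)\ge\mathbb E\Big[F\Big(B_1+\int_0^1mv\Big)-\frac12\int_0^1m|v|^2\Big].\tag{4}$$
*If $A$ is a union of sets $A_\omega$, then for $m,m'\le1$, with $C_\beta$ independent of $L$ and $A$,*
$$|V_F(m)-V_F(m')|\le C_\beta\big(L\|m-m'\|_1+1\big).\tag{5}$$

*Proof.* First take $f\in C_c^\infty(\mathbb R^L)$. Treat a block of $L$ rows as one pattern in [1], with response $b_a(x)\in\mathbb R^L$. Its coordinates are independent copies of the scalar field. Sections 2 and 4 of [1] need no change.

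- In Section 3 the Brownian motion is $L$-dimensional, and controls are clipped to a ball. The martingale is $\nabla U_i(Z_i)$. The coefficients $c_i=\mathbb E|\nabla U_i(Z_i)|^2$ remain nonnegative and nondecreasing, which gives the tail order. Itô's formula gives (4) for $f$, and $|V_f(m)-V_f(m')|\le\frac32\operatorname{Lip}(f)^2\|m-m'\|_1$.
- In Section 5 the number of blocks is Poissonized. That argument uses only bounded increments, the one-pattern value and the tail order.
- In Section 6 two blocks are removed, and the observables become
$$B_N=\frac1N\sum_a\nabla f(b_a(x))\cdot\nabla f(b_a(x')),\qquad C_N=\frac1N\sum_a\big(\Delta f(b_a)-b_a\cdot\nabla f(b_a)\big).$$
The squares $M_i^2$ become $|M_i|^2$. Both integrations by parts are summed over the $L$ coordinates. The vector $b_a(x^2)-R_{12}b_a(x^1)$ is still independent of $b_a(x^1)$, so identities (17)–(21) there hold as written.
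- In Section 7 the new columns of block $a$ form a matrix $y_a$. The cavity field is $N^{-1/2}\sum_ay_a^{\mathsf T}\nabla f(b_a)$, with covariance $B_N$. The centered quadratic term is
$$\frac1{2N}\sum_a\big((y_az)^{\mathsf T}\nabla^2f(b_a)(y_az)-|z|^2\Delta f(b_a)\big),$$
and its conditional second moment is again $O(1/N)$.

The approximation in Section 8 of [1] then covers bounded Lipschitz $f$, and in particular $F_b=\max(F,-b)$.

Let $\langle\cdot\rangle$ be a probability average independent of a field $Z$ that is standard Gaussian at each point. Two applications of Jensen's inequality give
$$0\le\mathbb E\log\frac{\langle e^{F_b(Z)}\rangle}{\langle e^{F(Z)}\rangle}\le\mathbb E\log\big(1+e^{-b-\langle F(Z)\rangle}\big)\le\mathbb E\log\big(1+e^{-b-F(\xi)}\big).$$
Apply this to the pressure, one block at a time, and to the cascade representation of $V$ in [1, Section 3]. Letting $b\to\infty$ proves (3) and (4).

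For (5), note that $-F(\xi)\le\beta(|\xi|^2+CL)$. With $b=\beta(C+2)L$, the truncation error is bounded in $L$, and $\operatorname{Lip}(F_b)^2\le2\beta b$. ∎

### 2.2 Entropy form of the functional

For a law $Q$ of $(Z_1,\dots,Z_k)$, let $K_j$ be the relative entropy of $Z_{\le j}$ with respect to $(B_{t_1},\dots,B_{t_j})$. We always take $K_k<\infty$. If $Q$ also carries a letter $I$, let $h_j=H(I\mid Z_{\le j})$, for $0\le j\le k$. Write
$$K_{[u]}=K_j,\quad h_{[u]}=h_j\qquad\text{for }1/\zeta_{j+1}<u\le1/\zeta_j,$$
with $1/\zeta_0=\infty$ and $1/\zeta_{k+1}=0$. The Gibbs variational principle at each step and the chain rule give
$$V_F(m)=\sup_Q\Big\{\mathbb E_QF(Z_k)-\int_0^\infty K_{[u]}du\Big\}.\tag{6}$$

Do the same in (1). Steps $j\le\ell$ cost $(K_j-K_{j-1})/\zeta_j$. The sum over letters earns $\mathbb E\log w_I+h_\ell$. Later steps cost the increments of $K_j-h_j$ divided by $\zeta_j$. Both $K_j$ and $K_j-h_j$ are convex in $Q$, so the infimum over $w$ is the Lagrange dual of the constraint $I\sim p$. Since $p$ is interior,
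$$W(m,\chi)=\sup_{Q:\,I\sim p}\Big\{-\frac{\mathbb E_Qd_I(Z_k)^2}{2\chi}-\int_0^\infty K_{[u]}du+\int_0^1h_{[u]}du\Big\}.\tag{7}$$

Let $W_0\le0$ be this supremum without its last term. Then $W_0\le W\le W_0+H$. Replacing $(m,\chi)$ by $(am,a\chi)$ divides both $W_0$ and $J$ by $a$. Hence $\Sigma\ge0$ if $\alpha W_0+J\ge0$ for all trials, and $\Sigma=-\infty$ otherwise. This defines $\alpha_*$. Sending $\chi\to\infty$ gives $\Sigma\le\alpha H$. Finally, $\Sigma$ is concave, and therefore continuous on $(0,\alpha_*)$.

### 2.3 Changing the letter counts

A *type class* is the set of all words with given letter counts.

**Lemma 5.** *Consider two type classes with frequencies within a small $\eta$ of $p$, and assume $\|G\|\le C\sqrt N$. If the first contains $y$ words that are $\delta$-realized, then the second contains at least $ye^{-o_\eta(1)N}$ words that are $(\delta+C\eta)$-realized.*

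*Proof.* Take a word and a minimizing $x$. At most $C\eta N$ letters must be changed. Since $|Gx|^2\le CN$, at least half the positions of each letter have $|(Gx)_a|\le C$. Make the changes there, each at cost $C$. The preimages of a new word lie in a Hamming ball of radius $C\eta N$. ∎

Deleting fewer than $L$ rows cannot increase a distance, and changes cardinalities by a bounded factor. With Lemma 5, we may therefore assume $M=nL$. We round down for the upper bound and up for the lower bound.

Fix type classes $\mathcal T_L\subset\mathcal I^L$ with frequencies $p_L\to p$. Let $\mathcal T_M\subset\mathcal I^M$ have the same frequencies $p_L$. For a *code* $\mathcal C\subset\mathcal T_L$, put
$$A_{\mathcal C}=\bigcup_{\omega\in\mathcal C}A_\omega,\qquad F_{\mathcal C}=-\tfrac\beta2\operatorname{dist}(\cdot,A_{\mathcal C})^2,\qquad\Delta_{\mathcal C}=\min_{|x|=1}\operatorname{dist}(Gx,A_{\mathcal C}^n).$$
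The variable $\Delta_{\mathcal C}$ is a $1$-Lipschitz function of $G$.

## 3 The upper bound

**Proposition 6.** *Suppose $\alpha\lambda>\alpha W(m,\chi)+J(m,\chi)$ for some trial, where $\lambda=0$ or $0<\lambda<H$. Then $\mathbb P(\mathcal N_N(\delta)\ge e^{\lambda M})\to0$ for some $\delta>0$.*

The case $\lambda=0$ gives part 3 of Theorem 1. The other case gives the upper bound in part 2, which is trivial when $\Sigma=\alpha H$.

Choose $w$ and $\gamma>0$ so that the expression $W_w$ inside the infimum in (1) satisfies $\alpha(W_w-\lambda)+J\le-3\gamma$.

### 3.1 A code with small pressure

Let $\mathcal C$ be a uniformly random subset of $\mathcal T_L$ of size $\lceil e^{-\lambda L}|\mathcal T_L|\rceil$. For large $L$ its density $\theta$ lies in $[e^{-\lambda L},2e^{-\lambda L}]$.

For distinct $\omega,\omega'\in\mathcal T_L$ and a uniform permutation $\pi$, consider $\mathbb P_\pi(\pi\omega,\pi\omega'\in\mathcal C)$. It depends only on the joint type of the pair, and its mean is at most $\theta^2$. By Markov's inequality, with probability at least $3/4$,
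$$\mathbb P_\pi(\pi\omega,\pi\omega'\in\mathcal C)\le\Pi_L\theta^2\quad\text{for all }\omega\ne\omega',\qquad\Pi_L=4(L+1)^{|\mathcal I|^2}.\tag{8}$$

For small $s$, take $\beta=s^{-2}$. Let $m_s=sm$ on $[0,1-s\chi)$ and $m_s=1$ afterwards. Then $sS(m_s)\to J$ as $s\to0$. Define
$$g_i^s(z)=s\log\mathbb E\exp\big(-d_i(z+\sqrt{s\chi}\,\xi)^2/2s^2\big)\le0.$$
Splitting at $\sqrt{s\chi}\,|\xi|=d_i(z)-s^{1/4}$ gives
$$g_i^s\le\max\Big\{-\frac1{2\sqrt s},\,-\frac{(d_i-s^{1/4})_+^2}{2\chi}\Big\}+s\log3 .$$
Let $W_w^s$ be $W_w$ computed with terminal data $g_i^s$ at time $1-s\chi$. Fatou's lemma gives $\limsup_{s\to0}W^s_w\le W_w$.

We now run the recursion for $sV_{F_{\mathcal C}}(m_s)$. After the final time interval, the exponential of the current function is at most the $\ell^{1/s}(\mathcal C)$ norm of $\omega\mapsto\exp\sum_ag^s_{\omega_a}(z_a)$. The step $T_j$ commutes with the $\ell^{\zeta_j}$ norm, and these norms increase as the exponent decreases. So at level $\ell$ the exponential is at most
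$$\sum_{\omega\in\mathcal C}\exp\sum_au_{\omega_a}(z_a),\qquad u_i=T_{\ell+1}\cdots T_kg_i^s .$$
The mean of this sum over $\mathcal C$ is at most
$$\theta\,e^{-L\sum_ip_{L,i}\log w_i}\prod_a\sum_iw_ie^{u_i(z_a)}.$$

The remaining steps have exponents at most one. They act on exponentials as increasing, concave, homogeneous maps. Jensen's inequality gives $\mathbb E\,e^{sV_{F_{\mathcal C}}(m_s)}\le\theta e^{LW_w^s+o(L)}$. Hence, for small $s$ and $L\ge L(s)$, some code satisfies both (8) and
$$\frac\alpha LV_{F_{\mathcal C}}(m_s)+S(m_s)\le-\gamma/s.\tag{9}$$

### 3.2 Large sets meet a permuted product code

**Lemma 7.** *Fix $\epsilon>0$, and take $L$ and then $M$ large. Let $\mathcal C$ satisfy (8), and let $\mathcal H\subset\mathcal T_M$ have at least $e^{(\lambda-\epsilon)M}$ elements. Then a uniform permutation $\pi$ of the positions satisfies $\mathbb P(\pi\mathcal H\cap\mathcal C^n\ne\emptyset)\ge e^{-7\epsilon M}$.*

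*Proof.* Let $\omega$ have the uniform law $\mu$ on $\mathcal H$. Put $e_a=-\log\mu(\omega_a\mid\omega_{<a})$, so that $\sum_ae_a=\log|\mathcal H|$. Let $\Lambda$ be an independent uniform set of positions of a given size, and let $\mu(\omega_\Lambda)$ denote the marginal probability. Fix a large $b=b(\epsilon)$. Each of the following fails with probability at most $e^{-cM}$, where $c>0$ does not depend on $L$.

- We have $\mu(\omega_\Lambda)\le\exp(\epsilon M-\sum_\Lambda e_a)$. Indeed,
$$\mathbb E\big[\mu(\omega_\Lambda)e^{\sum_\Lambda e_a}\mid\Lambda\big]=\sum_{\omega\in\mathcal H}\mu(\omega_\Lambda)\prod_{a\notin\Lambda}\mu(\omega_a\mid\omega_{<a})\le1.$$
- We have $\sum_a(e_a-b)_+\le\epsilon M$, because $\mathbb E[e^{(e_a-b)_+/2}\mid\omega_{<a}]\le1+|\mathcal I|e^{-b/2}$.
- We have $\sum_\Lambda(e_a\wedge b)\ge\frac{|\Lambda|}M\sum_a(e_a\wedge b)-\epsilon M$, by Hoeffding's inequality for sampling without replacement.

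Together they imply
$$\mu(\omega_\Lambda)\le e^{4\epsilon M-\lambda|\Lambda|}.\tag{10}$$

Generate $\pi$ by choosing an ordered partition into $n$ blocks and then ordering each block. Call $\omega$ *good* for the partition if every block has frequencies $p_L$ and (10) holds for all $2^n$ unions of blocks. The first condition has probability $|\mathcal T_L|^n/|\mathcal T_M|\ge(L+1)^{-|\mathcal I|n}$. Thus, for large $L$ and $M$,
$$\mathbb P(\text{good})\ge(L+1)^{-|\mathcal I|n}-3\cdot2^ne^{-cM}\ge e^{-\epsilon M}.$$

Let $Y=\mu\{\omega\text{ good}:\pi\omega\in\mathcal C^n\}$. Then $\mathbb EY\ge\theta^ne^{-\epsilon M}$. Two good words agreeing on exactly $j$ blocks both land in $\mathcal C^n$ with conditional probability at most $\theta^j(\Pi_L\theta^2)^{n-j}$. By (10), the words agreeing with a good word on $j$ given blocks have mass at most $e^{4\epsilon M}\theta^j$. Hence
$$\mathbb EY^2\le(2\Pi_L)^ne^{4\epsilon M}\theta^{2n}\le e^{5\epsilon M}\theta^{2n}.$$
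The Cauchy–Schwarz inequality finishes the proof. ∎

### 3.3 The contradiction

Choose $s$ small, put $\epsilon=\delta=s^2$, and take $L$ large with a code satisfying (8) and (9). Suppose $\mathbb P(\mathcal N_N(\delta)\ge e^{\lambda M})$ stays bounded below along a subsequence. Lemmas 5 and 7 and exchangeability of the rows give
$$\mathbb P(\Delta_{\mathcal C}^2\le2\epsilon N)\ge e^{-8\epsilon M}.$$
Gaussian concentration yields $\mathbb E\Delta_{\mathcal C}^2\le Cs^2N$, with $C$ independent of $s$ and $L$.

The cap of radius $s$ around a minimizing $x$ has measure at least $(s/3)^N$. On it, the distance to $A_{\mathcal C}^n$ is at most $\Delta_{\mathcal C}+s\|G\|$. The limit in (3) is therefore at least $\log(s/3)-C$. For small $s$ this contradicts (9), and Proposition 6 follows. ∎

## 4 The coding lower bound

Fix $0\le\lambda\le H$. In this section a *random code* is a list of $\lceil e^{(H-\lambda)L}\rceil$ independent uniform words of $\mathcal T_L$.

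### 4.1 From block values to counts

**Proposition 8.** *Suppose that for every $\beta>0$ and every step function $m\le1$, the random code satisfies*
$$\liminf_{L\to\infty}\frac\alpha L\,\mathbb EV_{F_{\mathcal C}}(m)\ge-J(m,1/\beta).\tag{11}$$
*Then $\mathbb P(\mathcal N_N(\delta)\ge e^{(\lambda-\epsilon)M})\to1$ for all $\delta,\epsilon>0$.*

*Proof.* Fix $\beta$ and a fine finite $L^1$ net of step functions $m\le1$. For each net point choose a code attaining at least the mean in (11). Let $\mathcal C$ be their union, so $|\mathcal C|\le e^{(H-\lambda)L+o(L)}$. Enlarging a code increases $F_{\mathcal C}$. By (5) and continuity of $J$, for large $L$,
$$\frac\alpha LV_{F_{\mathcal C}}(m)\ge-J(m,1/\beta)-1\qquad\text{for all }m\le1 .$$

The function $D\mapsto D^{-1}-(D+1/\beta)^{-1}$ decreases, and $D_m(t)\le1-t$. Hence $S(m)\ge J(m,1/\beta)-\frac12\log(1+\beta)$. The integral in (3) is at most $e^{-\beta\Delta_{\mathcal C}^2/2}$, so
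$$\limsup_NN^{-1}\mathbb E\Delta_{\mathcal C}^2\le\frac{2+\log(1+\beta)}\beta .$$

Let $\mathcal H$ be the set of $(\delta/2)$-realized words in $\mathcal T_M$. For large $\beta$, concentration shows that $\mathcal H$ meets $\mathcal C^n$ with probability tending to one. By exchangeability,
$$\mathbb P(\mathcal H\cap\mathcal C^n\ne\emptyset,\ |\mathcal H|\le y)\le y\,\frac{|\mathcal C|^n}{|\mathcal T_M|}\le y\,e^{-(\lambda-o_L(1))M}.$$
Take $y=e^{(\lambda-\epsilon/2)M}$ and $L$ large, and apply Lemma 5. ∎

### 4.2 Soft covering and minimax

**Lemma 9.** *Let $I\sim p$. Let $Z$ have finite relative entropy $K$ with respect to a law $P$, and put $h=H(I\mid Z)$. Choose a word uniformly from the random code, and pass each letter independently through the channel $I\to Z$. Given the code, call the output law $\bar Q$. Then*
$$\limsup_LL^{-1}\,\mathbb E\operatorname{KL}(\bar Q\,\|\,P^{\otimes L})\le K+(\lambda-h)_+ .$$

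*Proof.* Let $\varrho_i$ be the conditional densities of $Z$, and $\varrho=\sum_ip_i\varrho_i$. The uniform law on $\mathcal T_L$ is at most $e^{o(L)}p^{\otimes L}$. Condition on the chosen word $\omega$ and its output, and apply Jensen's inequality to the other words:
$$\mathbb E\operatorname{KL}\le\mathbb E\log\Big(e^{-(H-\lambda)L}\prod_a\varrho_{\omega_a}(Z_a)+e^{o(L)}\prod_a\varrho(Z_a)\Big).$$
The logarithms of the two products, divided by $L$, converge in $L^1$ to $K+H-h$ and $K$. ∎

Now let $\alpha\le\alpha_*$ and $\lambda=\Sigma(\alpha)/\alpha$. We verify (11). For $Q$ as in (7) and $0\le a\le1/\zeta_1$, set
$$\Psi(Q,a)=-\frac\beta2\mathbb E_Qd_I(Z_k)^2-\int_0^\infty K_{[u]}du+\int_0^a(h_{[u]}-\lambda)\,du .$$
Since $h_{[u]}$ is nondecreasing, $\Psi$ is convex in $a$. The minimum of its last term is $-\int_0^{1/\zeta_1}(\lambda-h_{[u]})_+du$. Use the output law $\bar Q$ in (6), and apply Lemma 9 to each $Z_{\le j}$. This gives
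$$\liminf_LL^{-1}\mathbb EV_{F_{\mathcal C}}(m)\ge\sup_Q\min_a\Psi(Q,a)=\min_a\sup_Q\Psi(Q,a).$$
The equality is Fan's minimax theorem [23]: $\Psi$ is concave in $Q$, and continuous and convex in the compact variable $a$.

For $a>0$, formula (7) gives $\sup_Q\Psi=a(W(am,a/\beta)-\lambda)$. Also $J(m,1/\beta)=aJ(am,a/\beta)$. Therefore
$$\alpha\sup_Q\Psi(Q,a)+J(m,1/\beta)\ge a\,(\Sigma(\alpha)-\alpha\lambda)=0.$$
The case $a=0$ follows because $\Psi$ is uniformly Lipschitz in $a$. This proves (11), and completes part 2 of Theorem 1.

## 5 Exact realization

A few extra columns turn approximate solutions into exact ones.

**Lemma 10.** *Suppose the cells are finite unions of closed intervals, and fix $0<\epsilon<1$. Let $G_1,G_2$ be independent Gaussian matrices with $M$ rows and with $\lceil4\epsilon N\rceil$ and $\lceil\epsilon N\rceil$ columns. For some $\delta>0$, with probability tending to one, every word that is $\delta$-realized by $G$ is realized by $\hat G=[G,G_1,G_2]$.*

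*Proof.* Constants may depend on $\epsilon$ but not on $\delta$. Work on $\|\hat G\|\le C\sqrt N$. Let $E$ be the finite set of endpoints. Call $y\in\mathbb R^M$ *sparse* if it has at most $(1+3\epsilon)N$ nonzero entries.

*Uniform estimates.* For small $\eta>0$, with probability tending to one, no unit $x$ has more than $(1+\epsilon)N$ entries of $Gx$ within $2\eta$ of $E$. Indeed, passing to an $\eta$-net moves at most $\epsilon N/2$ entries by more than $C\eta$. The failure probability is thus at most $(3/\eta)^N2^M(C\eta)^{(1+\epsilon/2)N}$.

Similarly, for small $c>0$, all sparse $y$ satisfy $|[G,G_1]^{\mathsf T}y|\ge c\sqrt N|y|$. A $c$-net bounds the failure probability by $2^M(3/c)^{(1+3\epsilon)N}(Cc)^{(1+4\epsilon)N}$.

For every word $\omega$, choose a minimizer $x_\omega$ as a function of $G$. Let $P_\omega$ project onto its orthogonal complement. We claim that
$$|P_\omega\hat G^{\mathsf T}y|\ge c'\sqrt N|y|\qquad\text{for all }\omega\text{ and all sparse }y.\tag{12}$$
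On a fixed support, $P_\omega[G,G_1]^{\mathsf T}$ agrees with $[G,G_1]^{\mathsf T}$ on a subspace of codimension at most one. So all its singular values except possibly the least are at least $c\sqrt N$.

Its lowest singular vector $y_0$ is independent of $G_2$. For small $c_1$, the bound $|G_2^{\mathsf T}y_0|\ge c_1\sqrt N$ holds for all supports and words, except with probability $(2|\mathcal I|)^M(Cc_1)^{\epsilon N}$. Unit vectors close to $\pm y_0$ are then controlled by $G_2$, and the others by the remaining singular values. This proves (12).

*Correction.* Let $\omega$ be $\delta$-realized and $x=x_\omega$. Let $u\in A_\omega$ be nearest to $Gx$, and let $R\subset A_\omega$ be the product of the component intervals containing its coordinates. For small $\delta$, the set $\Lambda=\{a:\operatorname{dist}(u_a,E)\le\eta\}$ has at most $(1+2\epsilon)N$ elements.

Put $b=(1\pm\sqrt\delta)Gx$, so $|b-u|\le C_1\sqrt{\delta N}$. We claim that $b+\hat Gz\in R$ for some $z\perp x$ with $|z|\le r:=4C_1\sqrt\delta/c'$. Otherwise, separation gives a unit $y$ with
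$$y\cdot(u'-b)>r|P_\omega\hat G^{\mathsf T}y|\qquad\text{for all }u'\in R.$$
Take $u'_a=u_a-\eta\operatorname{sign}y_a$ off $\Lambda$, and $u'_a=u_a$ on $\Lambda$. Then
$$\eta\|y_{\Lambda^c}\|_1+r|P_\omega\hat G^{\mathsf T}y|<C_1\sqrt{\delta N}.$$
Keeping $\Lambda$ and the $\lfloor\epsilon N\rfloor$ largest other entries shows that $y$ is within $C\sqrt\delta$ of a sparse vector. For small $\delta$, (12) gives $|P_\omega\hat G^{\mathsf T}y|\ge c'\sqrt N/2$. This contradicts the choice of $r$.

We obtain two points $(1\pm\sqrt\delta)x+z^\pm$ in the convex set $\hat G^{-1}R$. Their squared norms are $1\pm2\sqrt\delta+O(\delta)$, so the segment between them meets the unit sphere. ∎

Apply the lemma to the first $N_0$ columns, where $N/N_0\to1+6\epsilon$. By part 2 of Theorem 1, the exact count has growth rate at least $\Sigma((1+6\epsilon)\alpha)/(1+6\epsilon)$. For $\alpha<\alpha_*$ this tends to $\Sigma(\alpha)$ as $\epsilon\to0$. Since $\mathcal N_N(0)\le\mathcal N_N(\delta)$, Theorem 1 is proved. ∎

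## 6 The constant trial

Write $\bar K(t)=K(t)+H-h(t)$, the relative entropy of $X_t$ conditional on $I$. Criticality of $\chi$ gives the first identity below, and substituting it into the definition of $\bar K(1)$ gives the second:
$$\alpha\,\mathbb Ed_I(X)^2=\frac\chi{1+\chi},\qquad\alpha\bar K(1)-S_\chi(1)=\alpha H-\Sigma_{\rm c}.\tag{13}$$
Thus (2) is equivalent to the pair of conditions
$$\alpha K(t)\le S_\chi(t),\qquad\alpha\bar K(t)-S_\chi(t)\le\alpha\bar K(1)-S_\chi(1).\tag{14}$$

### 6.1 Necessity

Keep $\chi$ and $w_i=p_i/z_i$ fixed. At $\zeta=1$, the derivative of $\zeta^{-1}\log\mathbb Ee^{\zeta g}$ is the relative entropy of the tilted law.

Lowering $m$ to $1-\epsilon$ on $[0,t)$ therefore changes $\alpha W_w+J$ at rate $S_\chi(t)-\alpha K(t)$. Raising $m$ to $1+\epsilon$ on $[t,1)$ changes it at rate
$$\alpha\big(\bar K(1)-\bar K(t)\big)-\big(S_\chi(1)-S_\chi(t)\big).$$
If the constant trial is optimal, both rates are nonnegative. This is (14).

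### 6.2 Sufficiency

Assume (2), and put $\lambda=\Sigma_{\rm c}/\alpha$. At $t=1$, (2) and (13) give $\lambda\ge h(1)\ge0$. Letting $t\to0$ gives $\lambda\le H$. We verify (11). Proposition 8 and Theorem 1 then give $\Sigma\ge\Sigma_{\rm c}$.

Choose $\omega$ from the random code, and draw $X\in\mathbb R^L$ with the conditional laws of Theorem 2. Let $(X_t)$ be a Brownian bridge from $0$ to $X$. Let $u\in A_\omega$ be nearest to $X$. The vector $v_1=(u-X)/\chi$ is the logarithmic gradient of the density of $X$ given $\omega$, relative to Gaussian measure.

Given the code, put $v_t=\mathbb E[v_1\mid X_s,\,s\le t]$ for $t<1$. This martingale is the Föllmer drift [20]. Thus $B_t=X_t-\int_0^tv$ is a Brownian motion, and
$$\tfrac12\int_0^t\mathbb E|v_s|^2ds=\operatorname{KL}\big(X_t\,\|\,N(0,tI_L)\big).$$

Fix $m\le1$ and $\beta$. Put $D=1/\beta+D_m$ and $D_*(t)=1+\chi-t$. With $v_{0-}=0$, define $\tilde v_t=\int_{[0,t]}(D_*/D)\,dv$. Integration by parts gives
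$$B_1+\int_0^1m\tilde v+\tilde v_1/\beta=B_1+\int_0^1v+\chi v_1=u\in A_{\mathcal C}.$$
Let $\Gamma(t)=\frac\alpha L\mathbb E|v_t|^2$, averaged also over the code, and let $\phi=D_*^2/D$. By (4),
$$\frac\alpha L\mathbb EV_{F_{\mathcal C}}(m)\ge-\frac\alpha{2L}\mathbb E\Big[\frac{|\tilde v_1|^2}\beta+\int_0^1m|\tilde v|^2\Big]=-\frac12\int_{[0,1]}\phi\,d\Gamma .\tag{15}$$

Set $Y(t)=\frac12\int_0^t\Gamma-S_\chi(t)$. These functions are uniformly bounded, and as $L\to\infty$ they have three properties.

- By Lemma 9 and (2), $\limsup Y(t)\le0$ for every $t$.
- Mixing over the code lowers relative entropy by at most the logarithm of its size. With (13), this gives $\liminf Y(1)\ge0$, so $Y(1)\to0$.
- By (13), $\frac12\Gamma(1)\to S_\chi'(1)$.

Since $S_\chi''=1/(2D_*^2)$, we have $\int\phi\,S_\chi''=J(m,1/\beta)$. Two integrations by parts give
$$\frac12\int_{[0,1]}\phi\,d\Gamma-J(m,1/\beta)=\phi(1)\Big(\frac{\Gamma(1)}2-S_\chi'(1)\Big)-\phi'(1-)Y(1)+\int_{(0,1)}Y\,d\phi' .$$
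The function $\phi$ is convex, being the square of an affine function divided by a positive concave one. So $d\phi'\ge0$, and the right side has nonpositive upper limit. With (15), this proves (11).

### 6.3 Positive margins

Let $\kappa>0$ and $\nu_j=\mathbb E(\kappa-\xi)_+^j$. Each $\chi$ is critical at the density $\alpha(\chi)$ defined by (13), and
$$\frac1{\alpha(\chi)}=\nu_2-\frac{\nu_4-\nu_2^2-2\nu_2}{2\chi}+O(\chi^{-2}).$$
Gaussian integration by parts gives $\nu_4\ge(3+\kappa^2)\nu_2$, and $\Phi(\kappa)<\nu_2<1+\kappa^2$. So large values of $\chi$ cover an interval of densities just above $1/\nu_2$.

Consider the scalar Föllmer martingale, either with or without conditioning on $I$. Its diffusion coefficient is
$$-\chi^{-1}\mathbb P(d_I(X)>0\mid\cdot)+\operatorname{Var}(v_1\mid\cdot).$$
Its mean square is at most $\chi^{-2}(\Phi(\kappa)+o(1))$, uniformly in $t$, as $\chi\to\infty$. These mean squares are $2K''$ and $2\bar K''$. Also $2S_\chi''\ge(1+\chi)^{-2}$, and $\alpha\Phi(\kappa)\to\Phi(\kappa)/\nu_2<1$.

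Hence $\alpha K-S_\chi$ and $\alpha\bar K-S_\chi$ are concave for large $\chi$. The first has value and slope zero at $t=0$, by symmetry. The second has slope zero at $t=1$, by (13). This gives (14) and completes Theorem 2. ∎

## 7 Faces and extreme rays

### 7.1 The growth rates

Almost surely any $N$ rows of $G$ are linearly independent. The tight constraints at a nonzero point of the cone are then independent, and each subset of them is the tight set of a face. Thus $f_j$ counts the realized words with $j$ letters whose cell is $\{0\}$.

Keep the frequencies fixed and take $\alpha<\alpha'<\min(2,\alpha/\rho)$. At density $\alpha'$, the cone is nonzero and pointed with probability tending to one [3]. It then has an extreme ray, so some word is realized. Hence $\alpha<\alpha'\le\alpha_*$, and Theorem 1 applies. The inequalities
$$f_j\le\binom{N-1}jf_{N-1},\qquad f_{N-1}\le\binom M{N-1-j}f_j$$
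give the assertions about $\Sigma_{\rm ray}$.

### 7.2 Trials with one and two steps

Let $m$ equal $0$ before $q$, then $\zeta\in(0,1]$ until $q+\tau(1-q)$, then $1$. The value zero is understood as a limit. Give the half-line weight $1$ and the point weight $c\sqrt{(1-q)/(2\pi\chi)}$. Put $r^2=q/(1-q)$ and
$$Z_\tau(y)=\Phi\Big(\frac y{\sqrt{1-\tau}}\Big)+\frac c{\sqrt{1-\tau}}\,\varphi\Big(\frac y{\sqrt{1-\tau}}\Big).$$
Letting $\rho\uparrow1$ and then $\chi\downarrow0$ in (1) gives
$$\begin{aligned}\Sigma_{\rm ray}\le{}&\frac\alpha\zeta\,\mathbb E\log\mathbb E'Z_\tau(r\xi+\sqrt\tau\xi')^\zeta-\log\frac c{\sqrt{2\pi}}\\&+\frac12\Big[\frac{r^2}{1-\tau+\zeta\tau}+\frac1\zeta\log\frac{1-\tau+\zeta\tau}{1-\tau}+\log(1-\tau)\Big].\end{aligned}\tag{16}$$
At $\zeta=1$ the right side is $\mathcal R(r,c)$.

Write $U=\log(\Phi+c\varphi)$ and $\psi=c\varphi/(\Phi+c\varphi)$. The function $\psi$ decreases from $1$ to $0$, and
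$$U'=\psi\,(1/c-y),\qquad U''+U'^2=-yU'-\psi .\tag{17}$$

For $b>0$, use $U\ge\log(c\varphi)$ on $\{\xi<b\}$ and $U\ge-\log2$ elsewhere. This gives
$$\mathcal R\ge(\alpha\Phi(b)-1)\log\frac c{\sqrt{2\pi}}+\frac{r^2}2\big(1-\alpha\Phi(b)+\alpha b\varphi(b)\big)-\alpha\log2 .$$
Taking $b$ slightly above and slightly below $\Phi^{-1}(1/\alpha)>0$ shows that $\mathcal R$ attains its minimum.

At $r=0$ the optimal $c$ has $\alpha\psi(0)=1$. The resulting value is the growth rate of $\mathbb Ef_{N-1}=\binom M{N-1}2^{N-M}$. By (17), the derivative in $r^2$ there is $-\alpha U'(0)^2/2<0$. This proves the second inequality of Theorem 3, and shows that every minimizer has $r>0$.

Fix a minimizer. Evaluating functions at $r\xi$, stationarity and (17) give
$$\alpha\mathbb E\psi=1,\qquad\alpha\mathbb EU''=-1,\qquad\alpha\mathbb EU'^2=r^2.\tag{18}$$
The $\zeta$-derivative of (16) at $1$ is
$$\alpha K_\tau+\tfrac12\big(\tau+\log(1-\tau)-r^2\tau\big),$$
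where $K_\tau$ is the mean relative entropy of the tilted step of length $\tau$. The drift of that step is the martingale $\partial_y\log Z_t$, whose diffusion coefficient is bounded for $t\le1/2$. Hence
$$K_\tau=\frac\tau2\mathbb EU'^2+\frac{\tau^2}4\mathbb EU''^2+o(\tau^2).$$
By (18), the derivative equals $\frac{\alpha\tau^2}4\mathbb E(U''^2+U'')+o(\tau^2)$. If
$$\mathbb E(U''^2+U'')>0,\tag{19}$$
then a small $\tau$ and a $\zeta$ slightly below one give $\Sigma_{\rm ray}<\Sigma_{\rm RS}$.

### 7.3 The instability near capacity

Consider the probability on $[0,\infty)$ proportional to $\varphi(u-y)(du+c\,\delta_0)$. Its atom has mass $\psi(y)$, its mean is $y+U'(y)>0$, and its variance is $\mathsf V=1+U''(y)$. In particular $U''^2+U''=\mathsf V^2-\mathsf V$.

Let $\alpha\uparrow2$. First, $r\to\infty$. Otherwise the first equation in (18) keeps $c$ in a compact subset of $(0,\infty)$ along a subsequence, and a limit point satisfies $2\mathbb EU'^2=r^2$. This is impossible, since $U'(y)>|y|$ for $y\le0$.

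Next, $c\to\infty$. Indeed, $\mathbb E\psi>1/2$ gives
$$\int_{-\infty}^0(1-\psi)\,e^{-y^2/2r^2}dy\le\int_0^\infty\psi\le c.$$
If $c$ stayed bounded, then $1-\psi$ would exceed a fixed multiple of $1/|y|$ for $y\le-1$. The left side would then diverge.

Define $y_0$ by $\psi(y_0)=1/2$. Then $y_0\to\infty$. Also $y_0/r\to0$, because $\psi(0)\to1$ while $\mathbb E\psi\to1/2$. We now bound $\int(\mathsf V^2-\mathsf V)e^{-y^2/2r^2}dy$ from below.

- For $y<0$, the probability above is dominated by an exponential law of rate $|y|$. So $\mathsf V^2-\mathsf V\ge-\min(1/4,2/y^2)$.
- On $[0,y_0]$ we have $\mathsf V^2-\mathsf V\ge-1/4$.
- For $y\ge y_0$, differentiating (17) gives $\mathsf V^2-\mathsf V\ge U''\ge-\psi\ge-e^{-(y^2-y_0^2)/2}$.

The negative part of the integrand therefore has integral $O(y_0)$.

On $[y_0,y_0+1/y_0]$, the product $\psi(1-\psi)$ is bounded below. The continuous part of the probability has mean at least $y$, so $\mathsf V\ge\psi(1-\psi)y_0^2$ there. This interval contributes at least a fixed multiple of $y_0^3$. Thus (19) holds for $\alpha$ near $2$, and Theorem 3 is proved. ∎
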